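\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Sinf}[1]{S^{\mathsf{inf.}}_{#1}}

\title{Incentive-Compatible Selection for up to $k$ Influentials:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a directed acyclic network compete to be selected, and each of them may hide some of her out-edges. We want to select at most $k$ agents with a large sum of progeny, in such a way that hiding edges never helps. \citet{zhao2023} proved that a fraction $1/(1+\ln 2)\approx 0.59$ of the optimum can be obtained in expectation for $k=1$, and a fraction $(3+\ln 2)/(4(1+\ln 2))\approx 0.545$ for $k=2$. We give one short argument that yields $1/(1+\ln 2)$ for every $k$, and so implies both results. It replaces their structural case analysis by a scan with a single counter.
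\end{abstract}

\section{Introduction}
Suppose that prizes go to the most influential members of a referral or citation network. A natural measure of an agent's influence is her progeny, the number of agents from which she can be reached. If the agents report the edges themselves, an agent may overtake those she follows by not admitting that she follows them. A selection mechanism is incentive-compatible (IC) if this never raises her chance of a prize.

\citet{babichenko2020} selected one agent in a forest with approximation ratio $1/(4\ln 2)$, even when agents can redirect their edges. \citet{zhang2021} introduced the setting of this paper, in which the network is a directed acyclic graph (DAG) and edges can only be hidden. They obtained the ratio $1/2$, and gave an upper bound of $1/(1+\ln 2)$ for IC mechanisms that satisfy a fairness condition. The main result of \citet{zhao2023} is that IC mechanisms can reach $1/(1+\ln 2)$ with at most one agent and $(3+\ln 2)/(4(1+\ln 2))$ with at most two. For two agents, their proof classifies the shapes of the set of agents who can manipulate their way into the top two. It then checks incentives for each kind of agent in that set. They left three or more agents open because the number of shapes grows quickly. We know of no later proof or improvement.

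We show that the classification is unnecessary. In the same setting, our contributions are as follows.
\begin{itemize}
\item For one agent, we give a formula whose expected progeny telescopes to exactly $1/(1+\ln 2)$ of the optimum (Theorem~\ref{thm:one}).
\item For at most $k$ agents, with $k\geq 1$ arbitrary, we give an IC mechanism with the same ratio (Theorem~\ref{thm:main}). This implies both bounds of \citet{zhao2023} and improves the second. The whole proof consists of Sections~\ref{sec:prelim}, \ref{sec:scan} and~\ref{sec:average}.
\item As a supplement, we derive the guarantees of their own two mechanisms without the classification (Theorem~\ref{thm:old}). Here we read their two-agent mechanism so that its second draw excludes the agent already selected.
\end{itemize}

\subsection{Other Related Work}
When influence is measured by in-degree, the problem is known as impartial selection \citep{alon2011,holzman2013}. For that measure, \citet{fischer2014} found an optimal mechanism for one agent, and \citet{bjelde2017} studied the selection of several.

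Several of our ingredients come from the work on progeny. \citet{babichenko2020} judge an agent by her rank after her own out-edges are deleted, and one of their mechanisms shares out intervals of progeny values among the agents. \citet{zhang2021} use the fact that a manipulating agent cannot disqualify the candidates below her. \citet{zhao2023} define the $k$-influential sets and select their lowest members deterministically, for $k\leq 2$. Our two observations restate facts from these papers for all ranks, and our scan extends the last idea.

Two further ingredients come from elsewhere. The formula in Section~\ref{sec:one} is the CR-Pursuit rule of \citet{lin2019} for the one-way trading problem of \citet{elyaniv2001}, with progeny in place of prices. We turn probabilities into a random set by systematic sampling \citep{madow1949}. We prove everything that we use.

\section{Preliminaries}\label{sec:prelim}
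A network is a DAG $G=(N,E)$ on the agents $N=\{1,\dots,n\}$, where $(i,j)\in E$ means that $i$ follows $j$. Let $P(i)$ be the set of agents with a path to $i$, including $i$. Its size $p(i)$ is the \emph{progeny} of $i$. We write $j\prec i$, and say that $j$ is \emph{below} $i$, if $(p(j),j)$ is lexicographically smaller than $(p(i),i)$. This orders the agents as $i_1^*\succ\dots\succ i_n^*$, where $i_s^*$ has \emph{rank} $s$. Put $p_s^*=p(i_s^*)$, and $p_s^*=0$ for $s>n$. Primed symbols refer to a second graph $G'$.

\begin{definition}
A $k$-selection mechanism maps every DAG to a random set of at most $k$ agents. Let $x_i$ be the probability that the set contains $i$. The mechanism is IC if $x_i'\leq x_i$ whenever $G'$ is obtained from $G$ by deleting some out-edges of $i$. It is $\alpha$-optimal if $\sum_i x_i\,p(i)\geq\alpha\,(p_1^*+\dots+p_k^*)$ on every DAG.
\end{definition}

To specify a mechanism, it suffices to give numbers $x_i\in[0,1]$ with $\sum_i x_i\leq k$. Indeed, lay half-open intervals of lengths $x_i$ end to end in $[0,k)$, and draw $u$ uniformly from $[0,1)$. Select the agents whose intervals contain one of $u,u+1,\dots,u+k-1$. There are at most $k$ of them, and $i$ is among them with probability $x_i$.

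\begin{definition}
Let $G_{-i}$ be $G$ without the out-edges of $i$. The best rank $r(i)$ of agent $i$ is her rank in $G_{-i}$. The $s$-influential set is $\Sinf{s}=\{i\mid r(i)\leq s\}$.
\end{definition}

Our theorems use the graph only through the next two observations.

\begin{observation}\label{ob:hide}
Let $G'$ be obtained from $G$ by deleting some out-edges of $i$. Then
\begin{enumerate}
\item[(a)] $p(j)-p(i)\leq p'(j)\leq p(j)$ for all $j$, and $p'(j)=p(j)$ for all $j\preceq i$;
\item[(b)] $r'(i)=r(i)$, and $r'(j)\leq r(j)$ for all $j\prec i$.
\end{enumerate}
\end{observation}

\begin{proof}
(a) No path is created, and a destroyed path uses an out-edge of $i$. Such a path starts in $P(i)$, so no progeny drops by more than $p(i)$. It ends at an agent $j$ with $P(j)\supseteq P(i)$, and $j\notin P(i)$ by acyclicity. Hence only agents $j\succ i$ lose progeny.

(b) The equality holds because $G'_{-i}=G_{-i}$. Let $j\prec i$. By (a), applied to the deletions of $i$ and of $j$, agent $j$ has the same progeny in $G$, $G'$, $G_{-j}$ and $G'_{-j}$. Nobody has more progeny in $G'_{-j}$ than in $G_{-j}$, so $r'(j)\leq r(j)$.
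\end{proof}

\begin{observation}\label{ob:half}
For $1\leq s\leq n$, we have $r(i_s^*)\leq s$, and every agent with $r(i)\leq s$ has $p(i)\geq p_s^*/2$.
\end{observation}

\begin{proof}
We use Observation~\ref{ob:hide}(a). Passing to $G_{-i}$ preserves the progeny of $i$ and raises no other, which gives the first claim. If $p(i)<p_s^*/2$, then each of $i_1^*,\dots,i_s^*$ has progeny at least $p_s^*-p(i)>p(i)$ in $G_{-i}$, so $r(i)>s$.
\end{proof}

Throughout, $\gamma=1/(1+\ln 2)$. This constant enters through the identity
\begin{equation}\label{eq:int}
\int_0^{y}\frac{\mathrm{d}z}{\max\{z,\,y/2\}}=1+\ln 2=\frac1\gamma\qquad(y>0).
\end{equation}

\section{Select One Agent}\label{sec:one}
We begin with $k=1$, where the mechanism of Section~\ref{sec:many} has a closed form that shows the idea.

\begin{framed}
\noindent\textbf{Increment Mechanism}
\begin{enumerate}
\item For $i\in\Sinf{1}$, let $q(i)$ be the largest progeny of a member of $\Sinf{1}$ below $i$, or $0$ if there is none.
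\item Set $x_i=\gamma\,(p(i)-q(i))/p(i)$ for $i\in\Sinf{1}$, and $x_i=0$ otherwise.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:one}
The increment mechanism is an IC and $\gamma$-optimal $1$-selection mechanism.
\end{theorem}

\begin{proof}
Since $i_1^*\in\Sinf{1}$, the intervals $(q(i),p(i)]$ for $i\in\Sinf{1}$ partition $(0,p_1^*]$. Hence $\sum_i x_i\,p(i)=\gamma p_1^*$. For $z$ in the interval of $i$, Observation~\ref{ob:half} gives $p(i)\geq\max\{z,p_1^*/2\}$, so $\sum_i x_i\leq 1$ by \eqref{eq:int}.

Now let $i$ hide edges. By Observation~\ref{ob:hide}, her progeny and her membership in $\Sinf{1}$ do not change, and the members below her remain members with the same progeny. Thus $q(i)$ cannot fall, and $x_i$ cannot rise.
\end{proof}

The mechanism is also fair in the sense of \citet{zhang2021}, that is, $x_{i_1^*}$ is determined by $\Sinf{1}$ and the subgraph induced on $P(i_1^*)$. The reason is that an agent outside $P(i_1^*)$ cannot reduce the progeny of $i_1^*$, so $\Sinf{1}\subseteq P(i_1^*)$. The mechanism therefore meets their upper bound for IC and fair mechanisms.

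\section{Select Two or More Agents}\label{sec:many}
Fix any $k\geq 1$. In Section~\ref{sec:one}, each integer threshold $t\in\{1,\dots,p_1^*\}$ lies in the interval of one agent $i$, who receives probability $\gamma/p(i)$ for it. We now award each threshold $t$ to as many distinct agents as there are indices $s\leq k$ with $p_s^*\geq t$.

\subsection{Scanning at a Fixed Threshold}\label{sec:scan}

\begin{framed}
\noindent\textbf{Scan at Threshold $t\in\{1,\dots,n\}$}
\begin{enumerate}
\item Open a seat $s$ for every $s\in\{1,\dots,k\}$ with $p_s^*\geq t$. Set a counter $b$ to the number of open seats.
\item Visit the agents with $p(i)\geq t$ in increasing order of $\prec$. If the visited agent has $r(i)\leq b$, give her seat $b$ and decrease $b$ by one.
\item Output the set $W_t$ of seated agents.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:seats}
Every open seat $s$ is filled, by an agent with progeny at least $\max\{t,p_s^*/2\}$.
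\end{lemma}

\begin{proof}
The scan visits $i_m^*,\dots,i_1^*$ for some $m$, and starts with $b\leq m$. If $b\leq s$ before the visit to $i_s^*$, then $b\leq s-1$ after it, since she is seated when $b=s$ by Observation~\ref{ob:half}. So the scan ends with $b=0$. The holder $i$ of seat $s$ has $p(i)\geq t$ and $r(i)\leq s$, and Observation~\ref{ob:half} gives the bound.
\end{proof}

\begin{lemma}\label{lem:ic}
Let $G'$ be obtained from $G$ by deleting some out-edges of $i$. If $i\in W_t'$, then $i\in W_t$.
\end{lemma}

\begin{proof}
We use Observation~\ref{ob:hide} throughout. Both scans visit $i$, as $p(i)=p'(i)\geq t$. The agents visited before $i$ on $G$ are also visited before $i$ on $G'$, in the same order. Run the two scans in step along these agents. We claim that the counters satisfy $b'\leq b$ until $i$ is reached.

This holds at the start because no progeny has grown, and additional visits on $G'$ can only lower $b'$. A common visit to $j$ could break it only if $b'=b$ and $j$ is seated on $G$ but not on $G'$. That is impossible, since $r'(j)\leq r(j)$. On reaching $i$ we therefore have $r(i)=r'(i)\leq b'\leq b$, so $i\in W_t$.
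\end{proof}

\subsection{Averaging over Thresholds}\label{sec:average}

\begin{framed}
\noindent\textbf{Averaged Scan Mechanism (ASM)}
\begin{enumerate}
\item Run the scan at each threshold $t=1,\dots,n$.
\item Set $\displaystyle x_i=\gamma\cdot\frac{|\{t\mid i\in W_t\}|}{p(i)}$ for every agent $i$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:main}
For every $k\geq 1$, ASM is an IC and $\frac{1}{1+\ln 2}$-optimal $k$-selection mechanism.
\end{theorem}

\begin{proof}
Agent $i$ is seated only at thresholds $t\leq p(i)$, so $x_i\leq\gamma<1$. Seat $s$ is filled exactly at the thresholds $t=1,\dots,p_s^*$. Summing seat by seat, Lemma~\ref{lem:seats} and \eqref{eq:int} give
\[
\sum_i x_i\;\leq\;\gamma\sum_{s=1}^k\sum_{t=1}^{p_s^*}\frac{1}{\max\{t,\,p_s^*/2\}}
\;\leq\;\gamma\sum_{s=1}^k\int_0^{p_s^*}\frac{\mathrm{d}z}{\max\{z,\,p_s^*/2\}}\;\leq\;k .
\]
Hence ASM is a $k$-selection mechanism. When $i$ hides edges, $p(i)$ is unchanged and she gains no threshold by Lemma~\ref{lem:ic}, so ASM is IC. Finally,
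\[
\sum_i x_i\,p(i)=\gamma\sum_{t=1}^n|W_t|=\gamma\,(p_1^*+\dots+p_k^*).\qedhere
\]
\end{proof}

The case $k=1$ is the first bound of \citet{zhao2023}. The case $k=2$ strictly improves their second bound, which equals $\gamma\,(3+\ln 2)/4$.

\begin{example}
Let $k=2$ and let $G$ be the path $1\to2\to\dots\to6$. Then $p(i)=i$, and the best ranks of agents $1,\dots,6$ are $6,4,2,1,1,1$. The scans give
\[
W_1=W_2=W_3=\{3,4\},\quad W_4=\{4,5\},\quad W_5=\{5,6\},\quad W_6=\{6\}.
\]
Thus $x_3=x_4=\gamma$, $x_5=2\gamma/5$ and $x_6=\gamma/3$. These sum to about $1.61$. The expected sum of progeny is $11\gamma$, and the optimum is $11$.
\end{example}

\subsection{Revisiting the Logarithmic Mechanisms}\label{sec:old}
The proof of the main result is now complete. For readers interested in the particular mechanisms of \citet{zhao2023}, we show that the same two observations suffice for them too.

Let $1/2\leq\beta\leq 1$ and $A\subseteq\Sinf{1}$, and define $q(i)$ as in Section~\ref{sec:one} with $A$ in place of $\Sinf{1}$. The \emph{logarithmic rule} on $A$ selects $i\in A$ with probability $\beta$ if $q(i)=0$, and with probability $(1-\beta)\log_2(p(i)/q(i))$ otherwise. Their mechanism $\beta$-LM is this rule on $A=\Sinf{1}$. Their mechanism LALD selects the lowest member $\ell$ of $\Sinf{2}$, and then applies the rule with $\beta=\gamma$ on $A=\Sinf{1}\setminus\{\ell\}$.\footnote{This follows their description of LALD in words. Their boxed definition agrees with it except when $\ell\in\Sinf{1}\neq\Sinf{2}$, where it lets the second draw hit $\ell$ again. That case occurs when the center of a large star follows two further agents. The literal reading has a ratio tending to $1/2$ on these graphs, so $\ell$ has to be excluded.}

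\begin{theorem}[\citealp{zhao2023}]\label{thm:old}
For $1/2\leq\beta\leq1$, $\beta$-LM is IC and $\min\{\beta,\frac12(\beta+\frac{1-\beta}{\ln 2})\}$-optimal. LALD, as defined above, is IC and $\frac{3+\ln 2}{4(1+\ln 2)}$-optimal.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\geq2$. By Observation~\ref{ob:half}, $\ell\neq i_1^*$, both choices of $A$ contain $i_1^*$, and the least progeny $a$ in $A$ lies in $[p_1^*/2,p_1^*]$. We estimate the rule as in the original paper. Its probabilities sum to $\beta+(1-\beta)\log_2(p_1^*/a)\leq 1$. Since $p\ln(p/q)\geq p-q$, its expected progeny is at least $\beta a+\frac{1-\beta}{\ln 2}(p_1^*-a)$. This is affine in $a$, and the two endpoints give the ratio of $\beta$-LM. For $\beta=\gamma$ it equals $\gamma p_1^*$. As $p(\ell)\geq p_2^*/2$, LALD obtains at least $\gamma p_1^*+\frac12p_2^*\geq\frac12(\gamma+\frac12)(p_1^*+p_2^*)$, which is the stated ratio.

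The logarithmic term is at most $1-\beta\leq\beta$, so the probability of $i\in A$ is non-increasing in $q(i)$. Hence $\beta$-LM is IC exactly as in Theorem~\ref{thm:one}. In LALD, agent $\ell$ has nothing to gain, and an agent outside $\Sinf{2}$ cannot enter it. Suppose that any other agent $i$ hides edges. By Observation~\ref{ob:hide}, $\ell$ stays in $\Sinf{2}$, below $i$ and below every $j\in A$ with $j\prec i$. So neither $i$ nor any such $j$ becomes the lowest member of $\Sinf{2}$. It follows that the membership of $i$ in $A$ is unchanged and that $q(i)$ cannot fall.
\end{proof}

\section{Discussion}
We obtained the ratio $1/(1+\ln 2)$ for selecting at most $k$ agents in a DAG whose edges can only be hidden. The proof never asks how the influential agents are connected to one another. Incentive compatibility follows from comparing two counters, the ratio is an identity, and feasibility is one integral.

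We do not claim that the ratio is the best possible for $k\geq 2$. For $k=2$, the upper bound given by \citet{zhao2023} is $23/27$. ASM never selects an agent with probability above $\gamma$, even when nobody can displace her, and it would be interesting to know whether the unused probability can be spent without harming incentives. Another direction is to allow cycles. An agent could then reduce the progeny of agents who tie with her, so Observation~\ref{ob:hide} would need a replacement.

\begin{thebibliography}{10}

\bibitem[Alon et~al.(2011)]{alon2011}
Noga Alon, Felix Fischer, Ariel Procaccia, and Moshe Tennenholtz.
\newblock Sum of us: Strategyproof selection from the selectors.
\newblock In {\em Proceedings of TARK}, pages 101--110, 2011.

\bibitem[Babichenko et~al.(2020)]{babichenko2020}
Yakov Babichenko, Oren Dean, and Moshe Tennenholtz.
\newblock Incentive-compatible selection mechanisms for forests.
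\newblock In {\em Proceedings of EC}, pages 111--131, 2020. arXiv:2006.00600.

\bibitem[Bjelde et~al.(2017)]{bjelde2017}
Antje Bjelde, Felix Fischer, and Max Klimm.
\newblock Impartial selection and the power of up to two choices.
\newblock {\em ACM Transactions on Economics and Computation}, 5(4):1--20, 2017.

\bibitem[El-Yaniv et~al.(2001)]{elyaniv2001}
Ran El-Yaniv, Amos Fiat, Richard~M. Karp, and G.~Turpin.
\newblock Optimal search and one-way trading online algorithms.
\newblock {\em Algorithmica}, 30(1):101--139, 2001.

\bibitem[Fischer and Klimm(2014)]{fischer2014}
Felix Fischer and Max Klimm.
\newblock Optimal impartial selection.
\newblock In {\em Proceedings of EC}, pages 803--820, 2014.

\bibitem[Holzman and Moulin(2013)]{holzman2013}
Ron Holzman and Herv\'e Moulin.
\newblock Impartial nominations for a prize.
\newblock {\em Econometrica}, 81(1):173--196, 2013.

\bibitem[Lin et~al.(2019)]{lin2019}
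Qiulin Lin, Hanling Yi, John Pang, Minghua Chen, Adam Wierman, Michael Honig, and Yuanzhang Xiao.
\newblock Competitive online optimization under inventory constraints.
\newblock In {\em Proceedings of ACM SIGMETRICS}, 2019. arXiv:1901.09161.

\bibitem[Madow(1949)]{madow1949}
William~G. Madow.
\newblock On the theory of systematic sampling, II.
\newblock {\em Annals of Mathematical Statistics}, 20(3):333--354, 1949.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Xiuzhen Zhang, Yao Zhang, and Dengji Zhao.
\newblock Incentive compatible mechanism for influential agent selection.
\newblock In {\em Proceedings of SAGT}, pages 79--93, 2021. arXiv:2107.10612.

\bibitem[Zhao et~al.(2023)]{zhao2023}
Yuxin Zhao, Yao Zhang, and Dengji Zhao.
\newblock Incentive-compatible selection for one or two influentials.
\newblock In {\em Proceedings of IJCAI}, pages 2931--2938, 2023. arXiv:2306.07707.

\end{thebibliography}
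\end{document}
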